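\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{exm}{Example}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hi}{\mathbb{H}^\infty}
\newcommand{\Ht}{\mathbb{H}^2}
\newcommand{\blk}[1]{\medskip\noindent$\diamond$ \textbf{#1.}}
\newcommand{\pf}[1]{\medskip\noindent\textsc{Proof of #1:}}

\title{\bf Which Demand Processes Can a Marketplace Create?\\ Order Allocation and Sums of Inner Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A marketplace that routes orders among $N\ge3$ sellers chooses the process from which each seller forecasts and sets inventory. Caldentey and Xie determined which one-step forecast errors a neutral platform can induce. In their model, with stationary Gaussian demand and causal linear allocation rules, we ask which \emph{entire processes} it can induce. A convex condition on the sellers' spectra is necessary. When each seller's spectrum is a positive rational multiple of the market's, we prove that this condition yields exact implementation if it still holds strictly after two reserve groups are set aside, each jointly as volatile as any single seller at every frequency. Apart from a nowhere dense set of targets, at least two reserve sellers are needed. We obtain sharp thresholds for three arbitrary sellers and for any number of sellers with a common spectrum. The filters generally have infinite order.

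The same construction settles a question in function theory. A bounded analytic function of norm at most $N-2$ is a sum of $N$ inner functions if and only if it is noncyclic for the backward shift, and $N-2$ cannot be increased. This identifies the linear span of the inner functions and gives a sharp form of Marshall's theorem.

\medskip\noindent\emph{Key words:} Demand allocation; Inventory control; Neutrality; Inner functions; All-pass filters.
\end{abstract}

\section{Introduction}

A seller on a digital marketplace learns about demand from the orders that the platform sends it. Caldentey and Xie (2026) showed that this gives the platform a hold on inventory. Even when all sellers must receive the same mean demand and the same one-step root mean squared forecast error (root MSFE), the platform can set that error, and with it safety stock, at any level above the one produced by an equal split.

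One number, however, describes very little of a demand stream. A seller with a lead time cares about longer horizons. A seller who forecasts by exponential smoothing is exposed to the whole spectrum. A regulator may compare autocovariances. Caldentey and Xie raise each of these issues, and the first research direction in their conclusion asks for the implementable set under stronger neutrality requirements, including identical spectral densities. Behind all of them is one question: \emph{which demand processes can the platform give to its sellers?}

The question is hard for a specific reason. Prescribing the law of a seller's stream fixes the modulus of its allocation filter at every frequency, so only an inner (all-pass) factor remains free. These factors must be causal, and they must make the filters sum to one exactly. Even for identical sellers, we have to know which analytic functions are sums of $N$ inner functions. Classical theorems approximate a function by convex combinations of inner functions, but they use more terms as the error shrinks. A marketplace has a fixed number of sellers and must allocate every order.

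We give an exact construction with a fixed number of terms, together with converse results. There are three main conclusions.

First, a function in $\Hi$ of norm at most $N-2$ is a sum of $N$ inner functions if and only if it is noncyclic for the backward shift, and the constant is sharp (Theorem~\ref{thm:inner}). In particular, every stable rational filter with gain at most one is a sum of three all-pass filters.

Second, for sellers with different spectra, implementability is governed by a convex quantity that we call the \emph{load}. No nonanticipating stationary rule can produce spectra with load above one, even if the rule is nonlinear or randomized. If the sellers' gains are within a fixed ratio of each other, then deterministic linear filters produce every rational target with load below $1-O(1/N)$ (Theorem~\ref{thm:general}). For three sellers the answer is explicit. A target and all rational targets near it lie in the platform's reach, in the sense of Definition~\ref{def:robust}, exactly when
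\[
\sqrt{f_D}+\sqrt{f_i}<\sqrt{f_j}+\sqrt{f_k}\qquad\text{whenever }\{i,j,k\}=\{1,2,3\}
\]
at every frequency. Here $f_D$ and $f_n$ are the spectral densities of the market and of seller $n$, with continuous positive ratios (Theorem~\ref{thm:three}).

Third, requiring identical laws leaves the platform great freedom. A common spectral density $f\ge f_D/(N-2)^2$ with $f/f_D$ integrable is implementable if and only if $f/f_D$ is of bounded type, as every rational function is (Corollary~\ref{cor:neutral}). Thus an ARMA market without unit roots, however predictable, can be split into $N$ streams that are each i.i.d., provided their variance is large enough. We also determine, within a factor $(N/(N-2))^2$, the least variance needed to induce a given forecast error in such a market, for errors above $N/(N-2)$ times the equal-split level (Corollary~\ref{cor:tax}).

\paragraph{Roadmap.} Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:model} states the model, and Section~\ref{sec:prelim} introduces the analytic tools and the load. Section~\ref{sec:main} contains the main results. Sections~\ref{sec:example}--\ref{sec:conclusion} give a numerical example, discuss scope, and conclude. All proofs are in Appendix~\ref{app:proofs}.

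\section{Related Literature}\label{sec:lit}

\subsection{Demand allocation and forecastability}

Our model is that of Caldentey and Xie (2026). They prove that equal splitting minimizes the common root MSFE, and they reach every larger value with MA(1) and MA(2) perturbations. They also show that leaving the equal split raises variance, which they call a volatility tax. Their Hardy-space approach follows Caldentey et al.\ (2025), where a retailer filters the orders it sends to a supplier; see also Talwai et al.\ (2026) and Caldentey et al.\ (2026). Those supply-chain problems involve a single filter, whereas ours couples $N$ filters at every frequency. Yang et al.\ (2026) study allocation jointly with explicit disclosure to price-setting sellers. A static relative of our question, without causality, is joint mixability: when can random variables with given laws have a constant sum (Wang and Wang 2016)?

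\subsection{Sums of inner functions and of unitaries}

Fisher (1968) proved that convex combinations of finite Blaschke products are dense in the unit ball of the disc algebra. His proof represents certain rational functions exactly, with a number of terms that grows with the degree. Building on Douglas and Rudin (1969) and an averaging device of Bernard, Marshall (1976) proved the corresponding density theorem for $\Hi$; see Bernard et al.\ (1977) and the survey by Mashreghi and Ransford (2017). Douglas et al.\ (1970) characterized the noncyclic vectors of the backward shift, a class that contains all linear combinations of inner functions. Sums of two all-pass filters are a standard but restricted structure in filter design (Vaidyanathan et al.\ 1986).

The closest analogue of Theorem~\ref{thm:inner} is due to Kadison and Pedersen (1985): in a unital $C^*$-algebra, every element of norm less than $N-2$ is a sum of $N$ unitaries. Their proof refines a telescoping argument of Gardner (1984). It uses adjoints and square roots, which do not preserve analyticity.

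\paragraph{Positioning and contributions.} To our knowledge, neither the exact representation in Theorem~\ref{thm:inner} nor its density statement with a fixed number of terms was known. We borrow four ideas. The telescoping is Gardner's. The perturbation lemma is the Hensel--Tougeron implicit function argument (Tougeron 1972). Reaching the boundary through corrections of ever higher frequency follows the construction of inner functions in the ball (Aleksandrov 1982, L\o w 1982). The pointwise inequality is Grashof's (1883) condition for a four-bar linkage whose three moving bars all rotate fully. The new step is to encode unimodularity in an algebraic curve over $\Hi$, and to push a degenerate point of that curve to the torus without ever leaving the curve.

\section{Model Setup}\label{sec:model}

Let $\D$ be the open unit disc, $\T$ its boundary, and $m$ normalized arc length. An analytic function is \emph{real} if its Taylor coefficients are real. A function on $\T$ is \emph{even} if it is invariant under $\zeta\mapsto\bar\zeta$. There are $N\ge3$ sellers, indexed by $n\in[N]$.

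\blk{Market demand} Aggregate demand is $D_t=\mu+\psi(\mathcal B)\epsilon_t$, $t\in\mathbb Z$. Here $\mathcal B$ is the backshift, $\{\epsilon_t\}$ is standard Gaussian white noise, and $\psi\in\Ht$ is real and outer in Beurling's sense. The spectral density of demand with respect to $m$ is $f_D=|\psi|^2$. We call the market \emph{ARMA} if $\psi$ is rational with no zeros or poles in $\overline\D$.

\blk{Admissible policies} A policy consists of means $\mu_n$ and real filters $T_n\in\Ht$, with $T_n\psi\in\Ht$, such that
\[
D_{nt}=\mu_n+T_n(\mathcal B)(D_t-\mu),\qquad \sum_n\mu_n=\mu,\qquad \sum_nT_n=1 .
\]
The means can be chosen separately from the filters, so we suppress them.

\blk{What a seller observes} Seller $n$'s stream is Gaussian with spectral density $f_n=w_n^2f_D$, where $w_n=|T_n|$ on $\T$ is its \emph{gain}. The gain therefore determines the law of the centered stream, and with it the performance of any forecasting or replenishment rule based on the seller's own history. For instance, with zero lead time and optimal forecasts, safety stock is proportional to the root MSFE $\sigma_n$, where
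\begin{equation}\label{eq:szego}
\sigma_n^2=\exp\int\log f_n\,dm .
\end{equation}

\blk{Target profiles} A \emph{profile} is a vector $w=(w_1,\dots,w_N)$ of even nonnegative measurable functions on $\T$. It is \emph{regular} if each $w_n$ is continuous and strictly positive. It is \emph{rational} if it is regular and each $w_n^2$ is a rational function. Regular profiles carry the uniform topology, in which the rational ones are dense. In an ARMA market, choosing a rational profile means choosing an arbitrary ARMA law without unit roots for each seller.

\begin{dfn}[Implementability]\label{def:robust}
A profile $w$ is \emph{implementable} if some admissible policy has $|T_n|=w_n$ a.e.\ for all $n$. A regular profile is \emph{approximable} if it is an $L^\infty$ limit of implementable profiles. It is \emph{robust} if it has a neighborhood in which every rational profile is implementable.
\end{dfn}

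A robust rational profile is itself implementable, and it stays so under small changes in the target or in the estimated market spectrum.

\section{Preliminaries}\label{sec:prelim}

\subsection{Foundations: functions of bounded type}

We use the following standard facts (Garnett 2007). A nonzero $f\in\Hi$ has $\log|f|\in L^1$, so it vanishes on no set of positive measure. A bounded log-integrable function is the modulus of an outer function in $\Hi$, which can be taken real if the modulus is even. For a rational profile, these outer functions are rational and invertible in $\Hi$. Finally, a bounded sequence in $\Hi$ has a locally uniformly convergent subsequence, and bounded locally uniform convergence implies weak-$*$ convergence on $\T$. In particular, \emph{products} of such convergent sequences also converge weak-$*$.

A function on $\T$ is of \emph{bounded type} if it agrees a.e.\ with a quotient of two functions in $\Hi$. Let
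\[
\A=\{f\in\Hi:\ \theta\bar f\in\Hi\text{ for some inner }\theta\},
\]
where the bar denotes conjugation of boundary values. By Douglas et al.\ (1970), $\A$ consists of the bounded functions that are noncyclic for the backward shift on $\Ht$. Equivalently, these are the bounded functions with a pseudocontinuation of bounded type.

\begin{lem}\label{lem:A}
\begin{enumerate}
\item[(a)] A function $f\in\Hi$ lies in $\A$ if and only if $\bar f$, or equivalently $|f|^2$, is of bounded type.
\item[(b)] If $f\in\A$ and $\|f\|_\infty\le1$, then either $f$ is inner or $\log(1-|f|)\in L^1$.
\item[(c)] $\A$ is a proper subalgebra of $\Hi$ containing all inner functions and all rational functions in $\Hi$. Finitely many elements of $\A$ admit a common real $\theta$.
\end{enumerate}
\end{lem}

\subsection{The load as a bound on all allocation rules}

Relaxing $|T_n|=w_n$ to an inequality gives a convex problem.

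\begin{dfn}[Load]
For a regular profile $w$ and a nonempty set $C\subseteq[N]$, the \emph{load} of $C$ is
\[
\gamma_C(w)=\inf\Big\{\max_{n\in C}\|T_n/w_n\|_\infty:\ T_n\in\Hi\text{ real},\ \sum_{n\in C}T_n=1\Big\}.
\]
We write $\gamma=\gamma_{[N]}$.
\end{dfn}

Thus $\gamma_C\le1$ says that the sellers in $C$ could serve the whole market without exceeding their target gains. The load is nonincreasing in $w$ and satisfies $\gamma_C(tw)=\gamma_C(w)/t$, so it is continuous. If all gains equal $w_1$, then $\gamma_C=1/(|C|\min w_1)$.

\begin{prop}[Load bound]\label{prop:load}
Let $\{D_{nt}\}$ be any streams that sum to $D_t$, are jointly weakly stationary with $\{\epsilon_t\}$, and have $D_{nt}$ uncorrelated with $\epsilon_s$ for $s>t$. If their spectral densities are $w_n^2f_D$ with $w$ regular, then $\gamma(w)\le1$.
\end{prop}

The proposition covers nonlinear and randomized rules. Evaluating the relaxed filters at $z=0$ recovers the bound $\sum_n\sigma_n\ge|\psi(0)|$ of Caldentey and Xie. Our task is to go in the other direction, from $|T_n|\le w_n$ to equality.

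\section{Implementable Demand Processes}\label{sec:main}

The smallest case already shows the method.

\begin{exm}[Three i.i.d.\ streams]\label{ex:three}
Let $N=3$ and $\psi=1$, and suppose that each seller is to receive i.i.d.\ demand with standard deviation $2$. Then $T_n=2I_n$ for real inner functions satisfying
\[
I_1+I_2+I_3=\tfrac12 .
\]
Finite-order filters cannot do this, because each would equal $\pm1$ at $z=1$. Conjugating the equation and using $\bar I_n=1/I_n$ gives a second one,
\[
I_1I_2+I_1I_3+I_2I_3=\tfrac12I_1I_2I_3 .
\]
Now drop the requirement that the $I_n$ be inner and keep only the two equations. They define a curve. This curve contains the point $(0,0,\frac12)$, at which seller 3 serves the market and the other two sellers are held in reserve. We move along the curve by causal corrections at longer and longer lags, until at almost every frequency \emph{some} coordinate has modulus one. The two equations then force \emph{all three} coordinates to have modulus one.
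\end{exm}

\subsection{Sums of inner functions}

For $p,q,r\ge0$ define
\[
G(p,q,r)=p+q+r-2\max\{p,q,r\}=\min\{r-|p-q|,\ p+q-r\}.
\]
The inequality $|c|<G(p,q,r)$ is Grashof's condition for a linkage with a fixed bar of length $|c|$ and moving bars of lengths $p,q,r$. All our constructions join $N-2$ such linkages in a chain.

\begin{prop}[Chain construction]\label{prop:chain}
Let $L_1,\dots,L_{N-1}$ and $\ell_n,a_n$ $(2\le n\le N-1)$ be nonzero elements of $\A$, and put $c_n=\ell_na_n$. Suppose that
\begin{equation}\label{eq:grashof}
|c_n|<G\big(|L_{n-1}|,|L_n|,|\ell_n|\big)\quad\text{a.e.\ on }\T,\qquad 2\le n\le N-1 .
\end{equation}
Then there are inner functions $I_1,\dots,I_N$ such that
\[
L_1I_1+\sum_{n=2}^{N-1}\ell_nI_n+L_{N-1}I_N=\sum_{n=2}^{N-1}c_n .
\]
If the data are real, the $I_n$ can be taken real.
\end{prop}

The functions $L_2,\dots,L_{N-2}$ are auxiliary and cancel in the sum. Taking constant lengths gives our first main result.

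\begin{thm}[Sums of inner functions]\label{thm:inner}
Let $N\ge3$ and $s_1,\dots,s_N>0$, and suppose that $R:=\sum_ns_n-2\max_ns_n>0$.
\begin{enumerate}
\item[(a)] A function $g\in\Hi$ with $\|g\|_\infty\le R$ can be written as $g=\sum_ns_nI_n$, with every $I_n$ inner, if and only if $g\in\A$. If $g$ is also real and nonzero, the $I_n$ can be taken real.
\item[(b)] For every $R'>R$, some real polynomial $g$ with no zeros in $\overline\D$ and with $\|g\|_\infty<R'$ has no such representation.
\item[(c)] The norm closure in $\Hi$ of the set of sums of $N$ Blaschke products contains the closed ball of radius $N-2$. Its interior is exactly the open ball of that radius.
\end{enumerate}
\end{thm}

For unit weights, $R=N-2$. So the algebraic linear span of the inner functions is $\A$, and each of its elements is a scalar multiple of a sum of three inner functions. Part (c) says that in Marshall's theorem the number of Blaschke products needed for a function of norm less than one can be bounded in terms of that norm alone, whatever the accuracy.

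\subsection{Sellers with arbitrary spectra}

The next theorem shows that the load bound is nearly sufficient. What separates it from sufficiency is the need for reserve sellers, as in Example~\ref{ex:three}.

\begin{thm}[Load and reserves]\label{thm:general}
Let $w$ be a regular profile.
\begin{enumerate}
\item[(a)] Suppose that $[N]$ can be partitioned into nonempty sets $A,B,C$ such that
\[
\gamma_C(w)<1,\qquad\text{and}\qquad\sum_{n\in A}w_n\ge\max_{n\in[N]}w_n,\quad\sum_{n\in B}w_n\ge\max_{n\in[N]}w_n\quad\text{on }\T .
\]
Then $w$ is robust. In particular, it is exactly implementable if it is rational.
\item[(b)] If $w_i\le\kappa w_j$ on $\T$ for all $i,j$, and $\gamma(w)<1-2\kappa\lceil\kappa\rceil/N$, then $w$ is robust.
\item[(c)] If $w$ is robust, then $\gamma_C(w)<1$ for some set $C$ of $N-2$ sellers. Moreover, the approximable profiles that have $\gamma_C>1$ for every such $C$ form a nowhere dense set.
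\end{enumerate}
\end{thm}

Reserve sellers receive their prescribed streams like everyone else. They are only left out when the load is computed. For identical sellers, parts (b) and (c) meet: a common gain is robust if and only if it exceeds $1/(N-2)$ everywhere. For three sellers we can close the gap with no restriction on heterogeneity.

\begin{thm}[Three sellers]\label{thm:three}
Let $N=3$. A regular profile is robust if and only if
\[
w_1+w_2+w_3-2\max\{w_1,w_2,w_3\}>1\quad\text{everywhere on }\T .
\]
The approximable profiles for which the left side is below $1$ somewhere form a nowhere dense set.
\end{thm}

Causality ties the phase of a filter at one frequency to its behavior at all others. The criterion in Theorem~\ref{thm:three} can nevertheless be checked one frequency at a time.

\subsection{Neutral allocations and the volatility tax}

Suppose now that all centered streams must have the same law, after scaling by market shares $s_n$. Proportional splitting has gains $w_n=s_n$. The next result describes the common amplifications $v$ that the platform can apply to it.

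\begin{cor}[Identical laws]\label{cor:neutral}
Let $s_n>0$, $\sum_ns_n=1$ and $\bar s=\max_ns_n<1/2$. Let $v$ be even, with $v$ and $v\psi$ in $L^2$ and $v\ge1/(1-2\bar s)$ a.e. Then $(s_1v,\dots,s_Nv)$ is implementable if and only if $v^2$ is of bounded type. The constant $1/(1-2\bar s)$ cannot be lowered, even for rational profiles.
\end{cor}

With equal shares and an ARMA market, every rational spectral density $f\ge f_D/(N-2)^2$ can thus be given to all sellers at once. By comparison, no rule can go below $f_D/N^2$.

This freedom lets us quantify the volatility tax. Let $V(\sigma)$ be the infimum of the average variance $\frac1N\sum_n\operatorname{Var}(D_{nt})$ over all admissible policies with $\sigma_n=\sigma$ for every $n$. These are the policies that are neutral in the original, one-step sense. For $\sigma>|\psi(0)|/k$, define the water-filling value
\[
W_k(\sigma)=\int\max\{\lambda,f_D/k^2\}\,dm,\quad\text{where $\lambda$ solves}\quad\int\log\max\{\lambda,f_D/k^2\}\,dm=\log\sigma^2 .
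\]

\begin{cor}[Volatility tax and i.i.d.\ streams]\label{cor:tax}
Suppose that the market is ARMA.
\begin{enumerate}
\item[(a)] If $\sigma>|\psi(0)|/(N-2)$, then
\[
W_N(\sigma)\le V(\sigma)\le W_{N-2}(\sigma)\le\Big(\frac N{N-2}\Big)^2W_N(\sigma).
\]
The bound $W_{N-2}(\sigma)$ is approached by policies that give all sellers the same law.
\item[(b)] If $\sigma\ge\|\psi\|_\infty/(N-2)$, then some admissible policy gives every seller an i.i.d.\ $\mathcal N(\mu/N,\sigma^2)$ stream. This policy attains $V(\sigma)=\sigma^2$.
\end{enumerate}
\end{cor}

In case (b), a seller's own history has no forecasting value at any horizon, although the sum of the streams may be highly predictable.

\section{Illustrative Example}\label{sec:example}

Take $N=10$, $\mu=150$ and $\psi(z)=8/(1-0.8z)$. Equal splitting gives a root MSFE of $0.8$. Suppose that the platform wants the safety stocks associated with $\sigma=5$. The alternating policy of Caldentey and Xie uses $T_n=(1+(-1)^n\,6.25\,z)/10$. Since $\|\psi\|_\infty/(N-2)=5$, Corollary~\ref{cor:tax}(b) also applies. Table~\ref{tab} compares the two policies.

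\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
&Alternating, $n$ even&Alternating, $n$ odd&I.i.d.\ streams\\
\midrule
One-step root MSFE&5.00&5.00&5.00\\
Root MSFE of two-period demand&11.00&9.60&7.07\\
Variance&89.0&53.4&25.0\\
Probability of a negative allocation&5.6\%&2.0\%&0.13\%\\
\bottomrule
\end{tabular}
\caption{Two ways to induce the same one-step forecast error.}\label{tab}
\end{table}

With zero lead times and optimal forecasts, both policies produce the same safety stocks, fulfillment choices and platform payoff. The alternating policy treats the two halves of the market differently once the horizon reaches two periods. The i.i.d.\ policy treats them alike at every horizon and lowers average variance by 65\%. No Gaussian stream with this mean and root MSFE is less likely to be negative.

\section{Discussion}\label{sec:discussion}

\subsection{Memory}

Our filters are square summable, as the model requires, but in general they have infinite order. Exact implementation makes this unavoidable. An absolutely summable real filter is continuous on $\T$ and real at $z=1$. Such filters can therefore implement a regular profile only if $\sum_n\pm w_n(1)=1$ for some choice of signs.

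For a regular profile, replacing each $T_n$ by a Fej\'er mean of the same order gives a finite-memory policy that still clears the market exactly. As the order grows, its streams converge in mean square, by dominated convergence. All autocovariances then converge, and so do forecast errors based on any fixed window of history. We do not obtain a rate.

\subsection{Randomization}

Admissible policies use no randomness other than demand. If the platform may add independent Gaussian noise, it can reach any common spectral density $f\ge f_D/N^2$. It gives seller $n$ the stream $D_t/N+Z_{nt}-\frac1N\sum_iZ_{it}$, where the $Z_n$ are independent with spectral density $\frac N{N-1}(f-f_D/N^2)$. For identical sellers and rational targets, therefore, requiring that allocations be reproducible from demand data moves the threshold only from $N$ to $N-2$.

More generally, take a rational profile whose gains are within a ratio $\kappa$ of each other and which is produced by any rule covered by Proposition~\ref{prop:load}. For large $N$, Theorem~\ref{thm:general}(b) shows that it becomes implementable by deterministic linear filters after scaling by $1+O(\kappa^2/N)$.

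\section{Conclusion}\label{sec:conclusion}

In the Gaussian model, order allocation controls the whole law of each seller's demand. For comparable sellers and rational targets, the platform's feasible set is described by a convex load condition, up to a margin of order $1/N$. That margin reflects a need for reserve sellers, and the same phenomenon produces the sharp constant $N-2$ for sums of inner functions.

For $N\ge4$ unequal sellers, a gap remains between parts (a) and (c) of Theorem~\ref{thm:general}. We also do not classify the exceptional implementable profiles beyond the thresholds, which include the equal split itself. Two further problems are to find the memory needed for a given accuracy and to develop a counterpart for nonnegative, indivisible orders.

\section*{References}
{\footnotesize
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Aleksandrov AB (1982) The existence of inner functions in the ball. \emph{Mat. Sb.} 118.
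\item Bernard A, Garnett JB, Marshall DE (1977) Algebras generated by inner functions. \emph{J. Funct. Anal.} 25:275--285.
\item Caldentey R, Giloni A, Hurvich C, Talwai P, Zhang Y (2026) Binomial smoothing for inventory and information control in supply chains. arXiv:2606.10342.
\item Caldentey R, Giloni A, Hurvich C, Zhang Y (2025) Information design and sharing in supply chains. \emph{Math. Oper. Res.}
\item Caldentey R, Xie T (2026) Intertemporal demand allocation for inventory control in online marketplaces. arXiv:2604.07312.
\item Douglas RG, Rudin W (1969) Approximation by inner functions. \emph{Pacific J. Math.} 31:313--320.
\item Douglas RG, Shapiro HS, Shields AL (1970) Cyclic vectors and invariant subspaces for the backward shift operator. \emph{Ann. Inst. Fourier} 20:37--76.
\item Fisher S (1968) The convex hull of the finite Blaschke products. \emph{Bull. Amer. Math. Soc.} 74:1128--1129.
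\item Gardner LT (1984) An elementary proof of the Russo--Dye theorem. \emph{Proc. Amer. Math. Soc.} 90:171.
\item Garnett JB (2007) \emph{Bounded Analytic Functions}, revised first edition (Springer).
\item Grashof F (1883) \emph{Theoretische Maschinenlehre}, vol.~2 (Voss).
\item Kadison RV, Pedersen GK (1985) Means and convex combinations of unitary operators. \emph{Math. Scand.} 57:249--266.
\item L\o w E (1982) A construction of inner functions on the unit ball in $\mathbb C^p$. \emph{Invent. Math.} 67:223--229.
\item Marshall DE (1976) Blaschke products generate $H^\infty$. \emph{Bull. Amer. Math. Soc.} 82:494--496.
\item Mashreghi J, Ransford T (2017) Approximation in the closed unit ball. arXiv:1701.05538.
\item Talwai P, Caldentey R, Giloni A, Hurvich C, Simchi-Levi D, Zhang Y (2026) Designing information delays in supply chains. arXiv:2601.00265.
\item Tougeron JC (1972) \emph{Id\'eaux de fonctions diff\'erentiables} (Springer).
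\item Vaidyanathan PP, Mitra SK, Neuvo Y (1986) A new approach to the realization of low-sensitivity IIR digital filters. \emph{IEEE Trans. Acoust. Speech Signal Process.} 34:350--361.
\item Wang B, Wang R (2016) Joint mixability. \emph{Math. Oper. Res.} 41:808--826.
\item Yang L, Horel T, Dahleh MA (2026) Designing information and downstream allocation: The case of Amazon's Buy Box. arXiv:2612.03200.
\end{list}}

\appendix
\section{Proofs}\label{app:proofs}

\pf{Lemma~\ref{lem:A}}
(a) If $f\in\A$, then $\bar f=(\theta\bar f)/\theta$ is of bounded type. Conversely, let $\bar f=p/q$ and factor $q=\theta q_o$ with $\theta$ inner and $q_o$ outer. Then $\theta\bar f=p/q_o$ is in the Smirnov class and is bounded on $\T$, so it lies in $\Hi$. For $f\ne0$, the identity $|f|^2=f\bar f$ gives the other equivalence.

(b) The function $\theta(1-|f|^2)=\theta-f\cdot\theta\bar f$ lies in $\Hi$. So it either vanishes identically or has log-integrable modulus.

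(c) The product of the inner functions associated with $f$ and $g$ serves for both $f+g$ and $fg$. Inner functions and rational functions lie in $\A$ by (a). An outer function with modulus $1$ on half of $\T$ and $1/2$ on the other half violates (b), so $\A\ne\Hi$. Finally, $\theta(z)$ may be replaced by the real inner function $\theta(z)\overline{\theta(\bar z)}$. \qed

\pf{Proposition~\ref{prop:load}}
Project each centered stream onto the closed span of the shocks. This gives
\[
D_{nt}-\mu_n=\psi_n(\mathcal B)\epsilon_t+Z_{nt},
\]
where $Z_n$ is uncorrelated with every shock. The real filter $\psi_n$ lies in $\Ht$, because future shocks have zero coefficients. The spectral measures of the two terms add, so $|\psi_n|\le w_n|\psi|$ a.e. Also $\sum_n\psi_n=\psi$. Since $\psi$ is outer, $T_n=\psi_n/\psi$ is in the Smirnov class. It satisfies $|T_n|\le w_n$, so it lies in $\Hi$, and $\sum_nT_n=1$. \qed

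\subsection*{The chain construction}

Let $H$ denote either $\Hi$ or the real Banach algebra of its real elements. Vectors over $H$ carry the maximum norm. Let $P=(P_1,\dots,P_d)$ be polynomials in $X=(X_0,\dots,X_d)$ with coefficients in $H$. Put
\[
J(X)=\det\big(\partial P_i/\partial X_j\big)_{1\le i,j\le d}\in H,\qquad\rho(X)=\min_{0\le i\le d}(1-|X_i|)\in L^\infty(\T).
\]

\begin{lem}[Exact perturbation]\label{lem:hensel}
There are $\eta,K>0$, depending only on $P$, with the following property. Let $X\in H^{d+1}$ satisfy $\|X\|\le1$ and $P(X)=0$, and let $h\in H$ satisfy $\|h\|\le\eta$. Then there is $U\in H^{d+1}$ with $\|U\|\le K$, $U_0=J(X)^2$ and $P(X+hU)=0$.
\end{lem}

\noindent\textsc{Proof:}
Let $\delta=J(X)$, and let $M^\#$ be the adjugate of the matrix whose determinant is $J(X)$. Let $b=\partial P/\partial X_0$, evaluated at $X$. We look for $U$ of the form $\delta\cdot(\delta,M^\#e)$ with $e\in H^d$. Write $Q_k$ for the homogeneous part of degree $k$ in the Taylor expansion of $P$ at $X$. Then
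\[
P(X+hU)=\delta^2h\,\big(b+e+hS(e)\big),\qquad S(e)=\sum_{k\ge2}(\delta h)^{k-2}Q_k(\delta,M^\#e).
\]
Choose $r$, depending only on $P$, such that $\|b\|\le r-1$ whenever $\|X\|\le1$. For $\|h\|\le1$, the map $S$ is bounded and Lipschitz on the ball $\|e\|\le r$, with a constant $K'\ge1$ that depends only on $P$. If $\|h\|\le\eta:=1/(2K')$, then $e\mapsto-b-hS(e)$ is a contraction of this ball. Its fixed point gives the required $U$. \qed

\begin{lem}[Reaching the boundary]\label{lem:push}
Let $X^0\in H^{d+1}$ satisfy $\|X^0\|\le1$, $P(X^0)=0$, $J(X^0)\not\equiv0$ and $\log\rho(X^0)\in L^1$. Then for every $k$ there is $X\in H^{d+1}$ with
\[
\|X\|\le1,\qquad P(X)=0,\qquad X\equiv X^0\pmod{z^k},\qquad\rho(X)=0\ \text{a.e.}
\]
\end{lem}

\noindent\textsc{Proof:}
Increase $k$ so that it exceeds the order of vanishing of $J(X^0)$ at the origin. Put $\varepsilon=\min\{\eta,1/(2K)\}$.

Suppose that $X^j$ has been constructed, with $\|X^j\|\le1$, $P(X^j)=0$ and $\log\rho(X^j)\in L^1$. Let $F_j\in H$ be outer with $|F_j|=\rho(X^j)$. In the real case this is possible because $\rho(X^j)$ is even. Choose an integer $k_j\ge k$, larger than all earlier choices, such that the part of the Taylor series of $X^j$ in degrees $k_j$ and higher has $L^2$ norm at most $2^{-j}$. Apply Lemma~\ref{lem:hensel} with $h=\varepsilon z^{k_j}F_j$ to obtain a new solution $X^{j+1}=X^j+hU$. Almost everywhere on $\T$,
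\begin{equation}\label{eq:step}
|X_i^{j+1}-X_i^j|\le\tfrac12\rho(X^j)\quad\text{for all }i,\qquad|X_0^{j+1}-X_0^j|=\varepsilon\,|J(X^j)|^2\rho(X^j).
\end{equation}
The first relation gives $\rho(X^{j+1})\ge\rho(X^j)/2$, so the induction continues.

Each Taylor coefficient of $X^j$ is eventually constant. Hence $X^j$ converges locally uniformly to some $X\in H^{d+1}$ with $\|X\|\le1$ and $X\equiv X^j\pmod{z^{k_j}}$ for all $j$. It follows that $P(X)=0$. It also follows that $J(X)\equiv J(X^0)\pmod{z^k}$, so $J(X)\not\equiv0$.

The difference $X^j-X$ involves only degrees $k_j$ and higher. Its $L^2$ norm is therefore at most $2^{-j}$ plus the norm of the corresponding tail of $X$. So $X^j\to X$ in $L^2$, and in particular $X_0^{j+1}-X_0^j\to0$ in $L^2$. Pass to a subsequence along which both limits hold a.e. The second relation in \eqref{eq:step} then gives $|J(X)|^2\rho(X)=0$ a.e. Since $J(X)\ne0$ a.e., we conclude that $\rho(X)=0$ a.e. \qed

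\begin{lem}[Four-bar lemma]\label{lem:bar}
Let $p_1,p_2,p_3,c\in\mathbb C$ satisfy $|c|<G(|p_1|,|p_2|,|p_3|)$. Suppose that $0<|x_i|\le1$ for $i=1,2,3$ and
\[
\sum_ip_ix_i=c,\qquad\sum_i\bar p_i/x_i=\bar c .
\]
If one of the $x_i$ has modulus one, then all three do.
\end{lem}

\noindent\textsc{Proof:}
The function $G$ is at most each of its arguments, so every $p_i$ is nonzero. Say $|x_3|=1$. Conjugating the second equation and subtracting the first gives
\[
p_1x_1(|x_1|^{-2}-1)+p_2x_2(|x_2|^{-2}-1)=0 .
\]
So $x_1$ and $x_2$ are either both on $\T$ or both in $\D$. In the second case, $p_1x_1$ and $p_2x_2$ point in opposite directions, and $|p_i|(|x_i|^{-1}-|x_i|)$ has a common value $2t>0$ for $i=1,2$. Solving this relation gives $|p_ix_i|=\sqrt{|p_i|^2+t^2}-t$. Therefore
\[
|p_3|-|c|\le|c-p_3x_3|=|p_1x_1+p_2x_2|=\Big|\sqrt{|p_1|^2+t^2}-\sqrt{|p_2|^2+t^2}\Big|\le\big||p_1|-|p_2|\big| .
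\]
This contradicts $|c|<G(|p_1|,|p_2|,|p_3|)$. \qed

\pf{Proposition~\ref{prop:chain}}
Take $H$ to be the real algebra if the data are real, and $\Hi$ otherwise. By Lemma~\ref{lem:A}(c), there is a real inner $\theta$ such that all the functions $\theta\bar L_n$, $\theta\bar\ell_n$ and $\theta\bar c_n$ lie in $H$. For $2\le n\le N-1$, consider the equations
\begin{align}
L_ny_n-L_{n-1}y_{n-1}+\ell_nu_n-c_n&=0,\label{eq:E1}\\
\theta\big[(\bar L_ny_{n-1}-\bar L_{n-1}y_n)u_n+(\bar\ell_n-\bar c_nu_n)y_{n-1}y_n\big]&=0.\label{eq:E2}
\end{align}
They form a polynomial system over $H$ in $X=(y_1;\,y_2,u_2,\dots,y_{N-1},u_{N-1})$, with $X_0=y_1$ and $d=2(N-2)$.

The point $X^0$ given by $y_n=0$ and $u_n=a_n$ solves the system. The Jacobian matrix is block triangular, and at $X^0$ its diagonal blocks are
\[
\begin{pmatrix}L_n&\ell_n\\-\theta\bar L_{n-1}a_n&0\end{pmatrix}.
\]
Thus $J(X^0)=\prod_n\theta\bar L_{n-1}c_n\not\equiv0$. By \eqref{eq:grashof}, $|a_n|<1$ a.e., so Lemma~\ref{lem:A}(b) gives $\log\rho(X^0)\in L^1$. Apply Lemma~\ref{lem:push} with $k$ larger than the order of vanishing of every $a_n$ at the origin. We obtain a solution $X$ in the closed unit ball, with $\rho(X)=0$ a.e.\ and with no $u_n$ identically zero.

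No $y_n$ is identically zero either. Indeed, \eqref{eq:E2} shows that $y_{n-1}\equiv0$ if and only if $y_n\equiv0$. If all the $y_n$ vanished, then \eqref{eq:E1} would give $X=X^0$, contradicting $\rho(X)=0$.

At almost every point of $\T$, then, all coordinates of $X$ are nonzero and at least one has modulus one. At such a point, \eqref{eq:E2} becomes
\[
\bar L_n/y_n-\bar L_{n-1}/y_{n-1}+\bar\ell_n/u_n=\bar c_n .
\]
So Lemma~\ref{lem:bar} applies to each triple $(y_{n-1},y_n,u_n)$. Consecutive triples share a coordinate, and hence all coordinates have modulus one. Every $y_n$ and $u_n$ is therefore inner. Summing \eqref{eq:E1} over $n$ gives the claim, with $I_1=-y_1$, $I_N=y_{N-1}$ and $I_n=u_n$ otherwise. \qed

\subsection*{The main theorems}

\pf{Theorem~\ref{thm:inner}}
Relabel so that $s_1$ is the largest weight and $s_N$ is the largest of the others.

(a) Necessity follows from Lemma~\ref{lem:A}(c). Conversely, let $g\in\A$ with $\|g\|_\infty\le R$. If $g=0$, unimodular constants suffice, because $R>0$ implies that the $s_n$ are the side lengths of a closed planar polygon. If $g/R$ is inner, take $I_1=-g/R$ and $I_n=g/R$ for $n\ge2$.

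In the remaining case, $g\not\equiv0$ and $|g|<R$ a.e., by Lemma~\ref{lem:A}(b). Put $S=\sum_{n=2}^{N-1}s_n$, so that $R=S-(s_1-s_N)$, and define
\[
\ell_n=s_n,\qquad a_n=g/S,\qquad L_1=s_1,\qquad L_n=L_{n-1}-(s_1-s_N)s_n/S .
\]
Then $L_{N-1}=s_N$ and $L_{n-1}\ge L_n\ge s_N\ge s_n$ for $2\le n\le N-1$. Consequently
\[
G(L_{n-1},L_n,s_n)=s_n-(L_{n-1}-L_n)=s_nR/S>|c_n|\quad\text{a.e.}
\]
Since $\sum_nc_n=g$, Proposition~\ref{prop:chain} gives the representation.

(b) Fix $t\in(R,R')$, and choose $\varepsilon>0$ with $R<te^{-\varepsilon\pi/4}$ and $te^{\varepsilon\pi/4}<R'$. Choose $r\in(0,1)$ with $\varepsilon\operatorname{artanh}r>\pi$. On $\overline\D$ we have $|\operatorname{Re}\arctan(rz)|<\pi/4$, while $\arctan(\pm ir)=\pm i\operatorname{artanh}r$. Let $g$ be a Taylor polynomial of $t\exp(\varepsilon\arctan(rz))$ of sufficiently high degree. Then $g$ is real, $R<|g|<R'$ on $\overline\D$, and $g/|g|$ maps $\T$ onto $\T$.

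Suppose that $g=\sum_ns_nI_n$. Then $|g-s_1I_1|\le R+s_1$ a.e., so the boundary values of $I_1/g$ lie a.e.\ in the compact set
\[
E=\{\xi/g(\zeta):\ \xi,\zeta\in\T,\ |g(\zeta)-s_1\xi|\le R+s_1\}.
\]
Because $|g|>R$, the set $E$ misses $(-\infty,0]$. So $0$ lies in the unbounded component of its complement, and hence outside its polynomially convex hull. By the maximum principle, $I_1/g$ maps $\D$ into that compact hull. Thus $I_1$ is an inner function bounded away from zero, which makes it a constant. But then $I_1/g$ is continuous on $\T$ and takes a negative value there, a contradiction.

(c) We use two classical theorems. Convex combinations of Blaschke products are norm dense in the closed unit ball of $\Hi$ (Marshall 1976). Blaschke products are norm dense in the inner functions (Frostman; see Garnett 2007, Chapter II). By the first theorem, the elements of $\A$ of norm at most $N-2$ are dense in the closed ball of that radius. By (a) and the second theorem, each of them is a limit of sums of $N$ Blaschke products.

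Now let $g\notin\A$ be a norm limit of functions $g_j=\sum_nI_{nj}$ with $I_{nj}$ inner. Pass to a subsequence along which $I_{nj}\to b_n$ locally uniformly, so that $g=\sum_nb_n$ and $\|b_n\|_\infty\le1$. On $\T$ we have $\bar g_j\prod_nI_{nj}=\sum_n\prod_{i\ne n}I_{ij}$. Taking weak-$*$ limits gives
\[
\bar g\prod_nb_n=\sum_n\prod_{i\ne n}b_i .
\]
Since $\bar g$ is not of bounded type, some $b_n$ vanishes identically. The same identity then shows that a second one does. Hence $\|g\|_\infty\le N-2$. The complement of the proper subspace $\A$ is dense in $\Hi$. So the interior of the closure lies in the closed ball of radius $N-2$, and therefore in the open ball. \qed

\medskip
For the converse parts of Theorems~\ref{thm:general} and~\ref{thm:three}, call a regular profile \emph{free} if it has two properties. First, $w_n\ne1$ a.e.\ for each $n$. Second, an identity $\sum_nh_nw_n^2=h_0$ a.e., with $h_0,\dots,h_N\in\Hi$, forces every $h_n$ to vanish.

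\begin{lem}[Two reserve sellers]\label{lem:free}
Free profiles are dense among regular profiles. Suppose that $w$ is free and that $T^j$ are admissible filters with $|T_n^j|\to w_n$ in $L^\infty$. Then a subsequence converges locally uniformly to real filters $T_n$ with $\sum_nT_n=1$ and $|T_n|\le w_n$ a.e., at least two of which vanish identically.
\end{lem}

\noindent\textsc{Proof:}
Fix nonzero, nonnegative, even continuous functions $\beta_1,\dots,\beta_N$ with disjoint supports that all miss some arc. Profiles of the form $w_n^2=p_n+\varepsilon\beta_n$, where $\varepsilon>0$ and the $p_n$ are positive even trigonometric polynomials, are dense.

Suppose that $\sum_nh_nw_n^2=h_0$ for such a profile. For large $k$, the function $z^k(\sum_nh_np_n-h_0)$ lies in $\Hi$ and vanishes on an arc, so it is zero. Then $\sum_nh_n\beta_n=0$. Each $h_n$ thus vanishes on a set of positive measure, and hence identically. Multiplying $w$ by a constant preserves this property. For all but countably many constants it also gives $w_n\ne1$ a.e. This proves density.

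For the second statement, the $T^j$ are eventually bounded in $\Hi$, so a subsequence converges locally uniformly and weak-$*$. The limit is real, sums to one, and satisfies $|T_n|\le w_n$. Multiplying $\sum_n\overline{T_n^j}=1$ by $\prod_iT_i^j$ gives
\[
\sum_n|T_n^j|^2\prod_{i\ne n}T_i^j=\prod_iT_i^j .
\]
The squared moduli converge uniformly and the products converge weak-$*$. Hence $\sum_nw_n^2\prod_{i\ne n}T_i=\prod_iT_i$. Since $w$ is free, $\prod_{i\ne n}T_i\equiv0$ for every $n$. So at least two of the $T_i$ vanish identically. \qed

\pf{Theorem~\ref{thm:general}}
(a) Relabel so that $A=\{1,\dots,p\}$, $C=\{p+1,\dots,q\}$ and $B=\{q+1,\dots,N\}$. Let $M=\max_nw_n$, a continuous function on $\T$. We construct data satisfying \eqref{eq:grashof}.

Fix $\gamma'\in(\gamma_C(w),1)$. Take nearly optimal filters in the definition of $\gamma_C$, and replace them by Fej\'er means of a common high order. The Fej\'er kernel is positive and the $w_n$ are continuous. We therefore obtain real polynomials $c_n$, $n\in C$, with $\sum_{n\in C}c_n=1$ and $|c_n|\le\gamma'w_n$. Put $c_n=0$ for the other $n\in\{2,\dots,N-1\}$.

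Choose $\varepsilon>0$ such that $2N\varepsilon M<(1-\gamma')w_n$ on $\T$ for all $n$. Define positive, even, continuous functions $\lambda_1,\dots,\lambda_{N-1}$ by
\begin{align*}
\lambda_1&=w_1,&\lambda_n&=\min\{M,\ w_n+(1-\varepsilon)\lambda_{n-1}\}&&(2\le n\le p),\\
\lambda_{N-1}&=w_N,&\lambda_{n-1}&=\min\{M,\ w_n+(1-\varepsilon)\lambda_n\}&&(N-1\ge n\ge q+1),
\end{align*}
and by $\lambda_n=M$ for $p<n<q$. We claim that
\begin{equation}\label{eq:strict}
|c_n|<G(\lambda_{n-1},\lambda_n,w_n)\quad\text{everywhere on }\T,\qquad2\le n\le N-1 .
\end{equation}

For $2\le n\le p$, we have
\[
w_n\le\lambda_n<w_n+\lambda_{n-1}\qquad\text{and}\qquad\lambda_n\ge(1-\varepsilon)\lambda_{n-1}>\lambda_{n-1}-w_n .
\]
These give the three strict triangle inequalities, so $G>0=|c_n|$. The case $n\ge q+1$ is symmetric.

Next, induction gives $\lambda_n\ge(1-\varepsilon)^{n-1}\min\{M,w_1+\dots+w_n\}$ for $n\le p$. By the hypothesis on $A$, it follows that $\lambda_p\ge(1-N\varepsilon)M$. In the same way, $\lambda_q\ge(1-N\varepsilon)M$. So for $n\in C$, both $\lambda_{n-1}$ and $\lambda_n$ lie between $(1-N\varepsilon)M$ and $M$. Since $w_n\le M$,
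\[
G(\lambda_{n-1},\lambda_n,w_n)\ge w_n-2N\varepsilon M>\gamma'w_n\ge|c_n| .
\]
This proves \eqref{eq:strict}.

By compactness, \eqref{eq:strict} survives small uniform changes in all the functions involved. Add small real constants with sum zero to the $c_n$, so that none vanishes identically. If $N=3$, no change is needed, since $c_2=1$. By the Weierstrass and Fej\'er--Riesz theorems, replace $\lambda_2,\dots,\lambda_{N-2}$ by the moduli of real polynomials $L_2,\dots,L_{N-2}$.

Finally, let $\tilde w$ be any rational profile sufficiently close to $w$, and let $O_n$ be the real rational outer function with modulus $\tilde w_n$. Proposition~\ref{prop:chain} applies with $L_1=O_1$, $L_{N-1}=O_N$, $\ell_n=O_n$ and $a_n=c_n/O_n$. It gives real inner functions with $\sum_nO_nI_n=1$. The bounded filters $T_n=O_nI_n$ implement $\tilde w$.

(b) Let $k=\lceil\kappa\rceil$. The hypothesis forces $N>2\kappa k\ge2k$. Let $A$ and $B$ be disjoint sets of $k$ sellers each, and let $C$ contain the rest. The conditions on $A$ and $B$ in (a) hold because $w_n\ge M/\kappa$.

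Take real filters with $\sum_nT_n=1$ and $|T_n|\le\gamma'w_n$, where $\gamma'<1-2\kappa k/N$. Divide $\sum_{n\in A\cup B}T_n$ equally among the sellers in $C$. This gives
\[
\gamma_C(w)\le\gamma'\Big(1+\frac{2\kappa k}{N-2k}\Big)\le\frac{\gamma'}{1-2\kappa k/N}<1,
\]
so (a) applies.

(c) Let $\mathcal E$ be the set of approximable profiles. Let $\mathcal Z$ be the set of regular profiles with $\gamma_C\le1$ for some $C$ of size $N-2$. Both sets are closed in the space of regular profiles. By Lemma~\ref{lem:free}, every free profile in $\mathcal E$ lies in $\mathcal Z$. Free profiles are dense, so the interior of $\mathcal E$ lies in $\mathcal Z$. Thus $\mathcal E\setminus\mathcal Z$ is contained in the boundary of the closed set $\mathcal E$, which is nowhere dense.

Rational profiles are dense, so a robust $w$ is interior to $\mathcal E$. Then $tw\in\mathcal Z$ for some $t<1$, which gives $\gamma_C(w)\le t<1$. \qed

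\pf{Theorem~\ref{thm:three}}
The condition $G(w_1,w_2,w_3)>1$ defines an open set of profiles. For a rational profile in this set, let $O_n$ be the real rational outer functions with $|O_n|=w_n$. Apply Proposition~\ref{prop:chain} with $L_1=O_1$, $\ell_2=O_2$, $L_2=O_3$ and $a_2=1/O_2$. This proves sufficiency.

For the remaining claims, it is enough to show that every free approximable profile has $G(w_1,w_2,w_3)\ge1$ on $\T$. The argument for Theorem~\ref{thm:general}(c) then applies, with $\mathcal Z$ replaced by the closed set of profiles satisfying this inequality.

Let $w$ be free and approximable, and let $T^j$ be as in Lemma~\ref{lem:free}. After relabeling, the limit is $(0,0,1)$. So $w_3\ge1$, and $w_3>1$ a.e. Put $\xi_j=T_3^j/|T_3^j|$. For each $k\ge0$ we have $(T_3^j)^k\to1$ weak-$*$, so both $\xi_j^k$ and $\bar\xi_j^{\,k}$ converge weak-$*$ to $w_3^{-k}$. By uniform approximation with trigonometric polynomials,
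\begin{equation}\label{eq:poisson}
\Phi(\xi_j)\to\widehat\Phi(1/w_3)\quad\text{weak-$*$}
\end{equation}
for every continuous $\Phi$ on $\T$, where $\widehat\Phi$ is the harmonic extension of $\Phi$ to $\overline\D$.

We claim that for every $\xi\in\T$,
\begin{equation}\label{eq:triangle}
|w_1-w_2|\le|1-\xi w_3|\le w_1+w_2\quad\text{on }\T .
\end{equation}
Suppose that this fails for some $\xi$ at some point of $\T$. Since $T_1^j+T_2^j=1-T_3^j$, the corresponding inequalities hold a.e.\ with $|T_n^j|$ in place of $w_n$ and $\xi_j$ in place of $\xi$. By continuity and uniform convergence, there are an arc $E$ and a neighborhood $\Gamma$ of $\xi$ such that $\xi_j\notin\Gamma$ a.e.\ on $E$ for all large $j$. Take a nonzero continuous $\Phi\ge0$ supported in $\Gamma$. Then \eqref{eq:poisson} gives $\int_E\widehat\Phi(1/w_3)\,dm=0$. This is impossible, because $\widehat\Phi>0$ on $\D$ and $w_3>1$ a.e.

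Taking $\xi=1$ and $\xi=-1$ in \eqref{eq:triangle} gives $w_3-|w_1-w_2|\ge1$ and $w_1+w_2-w_3\ge1$. Together these say that $G(w_1,w_2,w_3)\ge1$. \qed

\pf{Corollary~\ref{cor:neutral}}
Let $g$ be a real outer function with $|g|=1/v$. Then $\|g\|_\infty\le1-2\bar s$, and both $1/g$ and $\psi/g$ lie in $\Ht$. By inner--outer factorization, the real filters with gain $s_nv$ are exactly those of the form $T_n=s_nI_n/g$ with $I_n$ real and inner. They sum to one if and only if $g=\sum_ns_nI_n$. By Theorem~\ref{thm:inner}(a) and Lemma~\ref{lem:A}(a), such functions $I_n$ exist if and only if $v^2$ is of bounded type. For sharpness, take $v=1/|g|$ with $g$ as in Theorem~\ref{thm:inner}(b). \qed

\pf{Corollary~\ref{cor:tax}}
(a) Consider a policy with $\sigma_n=\sigma$ for all $n$, and put $f=\frac1N\sum_nf_n$. The Cauchy--Schwarz inequality gives $f\ge f_D/N^2$. Concavity of the logarithm and \eqref{eq:szego} give $\int\log f\,dm\ge\log\sigma^2$. Let $f^*=\max\{\lambda,f_D/N^2\}$ be the function defining $W_N(\sigma)$. At each frequency, $f^*$ minimizes $x-\lambda\log x$ over $x\ge f_D/N^2$. Hence
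\[
\int f\,dm\ge\int f^*\,dm+\lambda\int(\log f-\log f^*)\,dm\ge W_N(\sigma).
\]

For the upper bound, put $f_0=f_D/(N-2)^2$, and now let $f^*=\max\{\lambda,f_0\}$ be the function defining $W_{N-2}(\sigma)$. The function $f^*-f_0$ is continuous, even, nonnegative and not identically zero. Approximate it uniformly by positive even trigonometric polynomials $p_j$, and choose $t_j>0$ such that
\[
\int\log(f_0+t_jp_j)\,dm=\log\sigma^2 .
\]
Then $t_j\to1$, because $t\mapsto\int\log(f_0+t(f^*-f_0))\,dm$ is strictly increasing. By Corollary~\ref{cor:neutral} with $s_n=1/N$, all sellers can be given the spectral density $f_0+t_jp_j$. Their root MSFE is then $\sigma$, and their variance tends to $W_{N-2}(\sigma)$.

Finally, with $r=N/(N-2)$, scaling and monotonicity give $W_{N-2}(\sigma)=r^2W_N(\sigma/r)\le r^2W_N(\sigma)$.

(b) Apply Corollary~\ref{cor:neutral} with $s_n=1/N$ and $v=N\sigma/|\psi|$, and set $\mu_n=\mu/N$. Each stream is Gaussian with constant spectral density $\sigma^2$, so it is i.i.d. No stream has variance below its MSFE, so this policy attains $V(\sigma)$. \qed

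\end{document}
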